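# On the exact hypothesis for the global convergence of internal penalty methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Internal penalty (barrier) methods converge to KKT points under the Mangasarian-Fromovitz condition. We determine how far this hypothesis can be weakened when the barrier may be chosen freely. The constraints are continuously differentiable, and the equality constraints, if any, have locally constant rank at strictly feasible points. We prove that some barrier has only KKT limit points, for every objective function, if and only if two conditions hold on the closure of the strictly feasible set: the cone generated by the active gradients has closed graph, and at boundary points no combination of these gradients vanishes with all inequality multipliers positive. For analytic constraints, a single explicit barrier works whenever any barrier does, while the logarithmic and inverse barriers may fail. For such constraints the same conditions give convergence for the entropy penalty $s\log s$, and both methods have bounded inequality multipliers if a local error bound also holds. The characterization extends to semidefinite constraints.

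**Mathematical subject classification:** 90C30, 90C51, 90C46, 65K05.

**Key words:** nonlinear programming, constraint qualifications, barrier functions, Stiemke's theorem.

## 1 Introduction

In 1873 Gordan proved that some direction has negative inner product with each of finitely many vectors, unless a nontrivial non-negative combination of them vanishes [12]. In 1915 Stiemke proved that some direction makes these inner products non-positive and not all zero, unless a combination with *all* coefficients positive vanishes [19]. Gordan's theorem underlies the Mangasarian-Fromovitz constraint qualification (MFCQ) [15]. We will see that it is Stiemke's theorem which decides whether a barrier method can converge.

Consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0, \tag{1}$$

where $f\colon\mathbb R^n\to\mathbb R$, $h\colon\mathbb R^n\to\mathbb R^m$ and $g\colon\mathbb R^n\to\mathbb R^p$ are of class $C^1$ and $p\ge1$. Let $F$ be the feasible set. For $z\in F$ put $A(z)=\{j \mid g_j(z)=0\}$ and

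$$K(z)=\Big\{\nabla h(z)\lambda+\sum_{j\in A(z)}\mu_j\nabla g_j(z)\ \Big|\ \lambda\in\mathbb R^m,\ \mu_j\ge0\Big\},$$

so that $z$ is a KKT point when $-\nabla f(z)\in K(z)$. Let $\Omega=\{x\mid h(x)=0,\ g(x)<0\}$ and $\partial\Omega=\bar\Omega\setminus\Omega$. The points of $\bar\Omega$ are said to have the *sufficient interior property*. Throughout the paper we assume that $\Omega\neq\emptyset$ and that

**(H)** $\nabla h$ has constant rank in a neighborhood of each point of $\Omega$.

This is vacuous when $m=0$, and it asks nothing at points of $\partial\Omega$.

An internal penalty method [10] computes approximate stationary points of $f+r_kB$ on $\Omega$, where $r_k\to0^+$ and the barrier $B$ tends to $+\infty$ at $\partial\Omega$. Haeser [13] proved, for the inverse barrier and $m=0$, that the limit points satisfy KKT under the constant positive linear dependence condition (CPLD) and the sufficient interior property. He then showed that these two hypotheses together are just MFCQ. His example $-x^2\le0$ shows that this equivalence fails if CPLD is replaced by quasi-normality. This leaves the question of what the right hypothesis is.

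Weaker sufficient conditions have since been found, such as the constant positive generator condition [4] and the cone-continuity property [5]. The weakest conditions associated with several sequential optimality conditions are known [5, 6], and so is the one associated with the augmented Lagrangian method [2]. The multipliers of that method are bounded under a local error bound [3]. Bounded multipliers without MFCQ are obtained in [14] for interior point methods that leave the feasible set. For polynomial constraints in general position, limits of logarithmic central paths are stratified critical points [7]. To our knowledge, none of these results determines which constraint systems admit a convergent barrier.

The answer involves two conditions at a point $z\in\bar\Omega$.

**(S)** If $A(z)\ne\emptyset$, there are no $\lambda\in\mathbb R^m$ and $\mu_j>0$, $j\in A(z)$, such that $\nabla h(z)\lambda+\sum_{j\in A(z)}\mu_j\nabla g_j(z)=0$.

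**(C)** If $z^k\in\bar\Omega$, $z^k\to z$, $v^k\in K(z^k)$ and $v^k\to v$, then $v\in K(z)$.

By Stiemke's theorem, (S) asks for a linearized feasible direction that strictly decreases *one* active inequality, whereas MFCQ asks this of all of them. Condition (C) says that limits of KKT points are KKT points. Unlike cone-continuity, it involves only feasible points $z^k$ and only the constraints active at $z^k$. MFCQ implies both conditions.

Our main result, Theorem 3.6, states that some internal penalty method has only KKT limit points in an open set $U$, for every $f$, if and only if (S) and (C) hold on $\bar\Omega\cap U$. When $h$ and $g$ are analytic, one explicit barrier, given by the same formula for all problems, achieves this.

Three restrictions should be kept in mind. The necessity part does not concern methods that relax the inequalities. The sufficiency part needs (S) and (C) near the limit point, and not only at it. Finally, the results are about limit points, and we make no claim about numerical efficiency.

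Section 2 contains a lemma on nested combinations of gradients. In Section 3 we prove the characterization and compare it with classical methods. Section 4 treats the entropy penalty and the boundedness of multipliers, and Section 5 treats semidefinite constraints.

## 2 Nested combinations of gradients

A barrier method fails when large multiples of constraint gradients almost cancel and leave a residue outside $K(x^*)$. We show that this cannot happen if the gradients are added in nested groups whose slacks have very different orders of magnitude. Hierarchies of scales of this kind are common in real algebraic geometry; see for instance [11].

For $x$ with $g(x)\le0$ and $1\le l\le p$, let $S_l(x)$ be the sum of the $l$ smallest slacks $-g_j(x)$. These functions are continuous and $S_1\le\dots\le S_p$. We also put $S_0(x)=\|h(x)\|$ and $S_{p+1}(x)=1$. Given $\Lambda\ge1$, define

$$W_l(x)=\Big\{\sum_{j\in I}\xi_j\nabla g_j(x)\ \Big|\ |I|=l,\ -\sum_{j\in I}g_j(x)=S_l(x),\ 1\le\xi_j\le\Lambda\Big\}.$$

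In this section $D$ is a closed ball such that **(S) and (C) hold at every point of $Q=\bar\Omega\cap D$**, and $X=\{x\in D\mid g(x)\le0\}$. By (C), the set

$$\Gamma=\{(z,v)\mid z\in Q,\ v\in K(z),\ \|v\|\le1\}$$

is compact. Write $\hat w=w/\|w\|$, with $\hat0=0$, and define $e(x,w)=\operatorname{dist}((x,\hat w),\Gamma)$, which is $+\infty$ if $\Gamma$ is empty. Then

$$x^k\to z,\quad w^k\to w,\quad e(x^k,w^k)\to0\qquad\Longrightarrow\qquad z\in Q,\quad w\in K(z). \tag{2}$$

**Lemma 2.1.** *There is a nondecreasing function $\delta\colon(0,1]\to(0,1]$ such that, for all $\varepsilon\in(0,1]$ and $x\in X$:*

(1) *if $S_0(x)\le\delta(\varepsilon)$ and $S_1(x)\ge\varepsilon$, then $e(x,\nabla h(x)\lambda)\le\varepsilon$ for every $\lambda$;*

(2) *if $1\le l\le p$, $S_l(x)\le\delta(\varepsilon)$, $S_{l+1}(x)\ge\varepsilon$ and $e(x,w)\le\delta(\varepsilon)$, then $e(x,w+ta)\le\varepsilon$ for all $t>0$ and $a\in W_l(x)$.*

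*If $h$ and $g$ are analytic, $\delta$ can be chosen so that $\delta(\varepsilon)\ge\varepsilon^N$ for some $N$ and all small $\varepsilon$.*

**Proof.** Fix $\varepsilon$. We first show that both items hold with some positive number in place of $\delta(\varepsilon)$. Otherwise one of them has counterexamples along a sequence $\delta_k\to0$, and we may assume that $x^k\to z$.

For item (1), we get $h(z)=0$ and $g(z)<0$, so $z\in\Omega\cap D$. By (H), the range of $\nabla h$ varies continuously near $z$. Hence every limit point of the normalized vectors $\nabla h(x^k)\lambda^k$ belongs to $K(z)$. Thus $e(x^k,\nabla h(x^k)\lambda^k)\to0$, a contradiction.

For item (2), we may assume that $l$ and the index set $I$ of $a^k$ are constant. Since $e$ is invariant under positive scaling of its second argument, we may also assume that $\|w^k\|+t_k=1$ and $(w^k,t_k,a^k)\to(w,t,a)$. By (2), $z\in Q$ and $w\in K(z)$. Since $S_l(z)=0<S_{l+1}(z)$, we have $I=A(z)$, and

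$$a=\sum_{j\in A(z)}\xi_j\nabla g_j(z),\qquad \xi_j\ge1.$$

Therefore $w+ta\in K(z)$. This vector is not zero. Indeed, if $t=0$ its norm is $1$, and if $t>0$ it has a representation in which all active inequality multipliers are positive, so (S) applies. Hence $e(x^k,w^k+t_ka^k)\to0$, again a contradiction.

Let $\delta(\varepsilon)$ be half the supremum of the admissible numbers in $(0,1]$. A number admissible for $\varepsilon$ is admissible for every larger $\varepsilon$, so $\delta$ is nondecreasing.

For analytic data we use the structure $\mathbb R_{\rm an}$ of globally subanalytic sets [9]. It contains the restrictions of analytic functions to compact cubes, and it is closed under first-order definitions. It is also polynomially bounded: a positive definable function on $(0,1]$ is at least $\varepsilon^N$ near zero, for some $N$. The objects $Q$, $\Gamma$, $S_l$, $W_l$, and hence $\delta$, have first-order definitions in terms of $h$, $g$ and their derivatives on a cube containing $D$ in its interior. The last assertion follows. □

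**Theorem 2.2.** *Let $\omega\colon(0,\infty)\to(0,\infty)$ satisfy $\omega\le\delta$ near zero, and let $L\subset\{1,\dots,p\}$. Suppose that $x^k\in D$, $g(x^k)<0$, $x^k\to x^*$ and*

$$w^k=\nabla h(x^k)\lambda^k+\sum_{l\in L}t_l^ka_l^k\to w,\qquad t_l^k>0,\quad a_l^k\in W_l(x^k).$$

*Suppose also that, for every $l\in L\cup\{0\}$,*

$$S_l(x^k)\to0\quad\text{and}\quad S_l(x^k)\le\omega(S_{l+1}(x^k))\ \text{ for large }k. \tag{3}$$

*Then $x^*\in\bar\Omega$ and $w\in K(x^*)$.*

**Proof.** Take $\varepsilon\in(0,1]$ such that $\omega\le\delta$ on $(0,\varepsilon]$, and put $\varepsilon_l=\min\{\varepsilon,S_{l+1}(x^k)\}$. For large $k$ and all $l\in L\cup\{0\}$ we have $S_l(x^k)\le\delta(\varepsilon_l)$. This follows from the first part of (3) when $\varepsilon_l=\varepsilon$, and from the second part otherwise.

Fix such a $k$, and let $w_l$ be the partial sum of $w^k$ up to level $l$, with $w_0=\nabla h(x^k)\lambda^k$. We claim that $e(x^k,w_l)\le\varepsilon_l$. For $l=0$ this is Lemma 2.1(1). If it holds for $l$, and $l'$ is the next element of $L$, then

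$$e(x^k,w_l)\le S_{l+1}(x^k)\le S_{l'}(x^k)\le\delta(\varepsilon_{l'}),$$

and Lemma 2.1(2) gives the claim for $l'$. In particular $e(x^k,w^k)\le\varepsilon$. Since $\varepsilon$ is arbitrarily small, (2) concludes the proof. □

## 3 Internal penalty method

To obtain a necessary condition that covers every barrier, we allow the penalty term to change freely with the iteration.

**Definition 3.1.** An *internal penalty scheme* is a sequence of $C^1$ functions $P_k$ on $\{x\mid g(x)<0\}$ such that:

- for each $k$, $P_k(x)\to+\infty$ when $x\in\Omega$ tends to a point of $\partial\Omega$;
- $P_k(x)\to0$ for each $x\in\Omega$;
- $\liminf_k\,\inf_{\Omega\cap D}P_k\ge0$ for each closed ball $D$.

A point $x^*$ is a *limit point of the scheme for $f$* if, along an infinite set of indices, there are $x^k\in\Omega$ and $\lambda^k$ with $x^k\to x^*$ and

$$\nabla f(x^k)+\nabla P_k(x^k)+\nabla h(x^k)\lambda^k\to0. \tag{4}$$

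The scheme is *reliable on $U$* if, for every $C^1$ function $f$, all its limit points in $U$ are KKT points of (1).

The functions $P_k=r_kB$ form a scheme for every $C^1$ barrier $B$ and all $r_k\to0^+$. Given a scheme, define

$$G=\bigcap_{N}\ \overline{\bigcup_{k\ge N}\big\{(x,\nabla P_k(x)+\nabla h(x)\lambda)\mid x\in\Omega,\ \lambda\in\mathbb R^m\big\}}.$$

This set is closed, and $x^*$ is a limit point for $f$ if and only if $(x^*,-\nabla f(x^*))\in G$. We will also use the elementary estimate

$$v^T(x-z)\le o(\|x-z\|)\quad\text{as } x\to z \text{ in } F,\qquad\text{for } v\in K(z). \tag{5}$$

The first item below is a version of the standard approximation of normals under epi-convergence [18].

**Lemma 3.2.** *For every internal penalty scheme:*

(1) *$(z,v)\in G$ whenever $z\in\bar\Omega$ and $v\in K(z)$;*

(2) *for each $z\in\partial\Omega$ there are $y^k\in\Omega$, $y^k\to z$, such that $(y^k-z)/\|y^k-z\|\to d$ and $(z,-d)\in G$.*

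**Proof.** Let $\psi$ be continuous, and suppose that $z$ is its unique minimizer on $\bar\Omega\cap D$, where $D$ is a closed ball centered at $z$. Since $P_k$ tends to infinity at $\partial\Omega$, the function $\psi+P_k$ has a minimizer $y^k$ on $\Omega\cap D$. The other two properties of a scheme give $\limsup\psi(y^k)\le\psi(y)$ for every $y\in\Omega\cap D$. Letting $y\to z$, we obtain $y^k\to z$. By (H), if $k$ is large and $\psi$ is $C^1$ near $y^k$, there is $\lambda^k$ with

$$\nabla P_k(y^k)+\nabla h(y^k)\lambda^k=-\nabla\psi(y^k).$$

If $z\in\Omega$, then $v=\nabla h(z)\lambda$ for some $\lambda$. Taking $\psi(x)=\|x-z\|^2$ and adding $\lambda$ to $\lambda^k$, we get $(z,v)\in G$.

If $z\in\partial\Omega$, take $\psi(x)=-v^T(x-z)+\eta\|x-z\|$ with $\eta>0$. By (5), this choice is admissible when $D$ is small. We have $y^k\ne z$, so along a subsequence $(y^k-z)/\|y^k-z\|\to d$ and $(z,v-\eta d)\in G$. Letting $\eta\to0$ gives item (1). The choice $v=0$, $\eta=1$ gives item (2). □

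**Proposition 3.3.** *Suppose that (S) or (C) fails at $z\in\bar\Omega$. For every internal penalty scheme there is a linear function $f$ for which $z$ is a limit point but not a KKT point. There is also a $C^1$ function $f$ for which $z$ is not a KKT point and is the limit of a subsequence of strict local minimizers of $f+P_k$ on $\Omega$.*

**Proof.** By (H), both conditions hold on $\Omega$, so $z\in\partial\Omega$. We look for $v\notin K(z)$ with $(z,v)\in G$.

If (C) fails, such a $v$ exists by Lemma 3.2(1) and the closedness of $G$. If (S) fails, we can add large multiples of the vanishing combination to any combination of the active gradients, so $K(z)$ is a linear subspace. By (5), the unit vector $d$ of Lemma 3.2(2) is orthogonal to this subspace, and we take $v=-d$. In both cases $f(x)=-v^Tx$ proves the first assertion.

Let $x^k,\lambda^k$ satisfy (4) for this function, and put $q_k(x)=-v^Tx+P_k(x)+h(x)^T\lambda^k$. Since $x^k\neq z$, after passing to a subsequence we can choose disjoint closed balls $D_k\subset\{g<0\}$, with centers $x^k$ and radii $\rho_k\to0$, such that

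$$u_k(x)=\|x-x^k\|^2-q_k(x)+q_k(x^k)$$

satisfies $\sup_{D_k}\|\nabla u_k\|\to0$. Let $\chi$ be smooth, supported in the open unit ball and equal to $1$ near the origin. Define

$$f(x)=-v^Tx+\sum_k\chi\big((x-x^k)/\rho_k\big)\,u_k(x).$$

The terms of the series have disjoint supports. Their $C^1$ norms tend to zero, because $|u_k|\le\rho_k\sup_{D_k}\|\nabla u_k\|$ on $D_k$. Hence $f$ is $C^1$ and $\nabla f(z)=-v$. On $\Omega$ near $x^k$, the function $f+P_k$ equals $\|x-x^k\|^2$ plus a constant. □

Thus any hypothesis that excludes non-KKT limits of some barrier at a point of $\bar\Omega$ implies (S) and (C) there. In the example $-x^2\le0$ of [13], condition (S) fails at the origin, so no barrier is reliable.

We now construct a barrier for the converse. A *gauge* is a $C^\infty$ function $\omega\colon(0,\infty)\to(0,\infty)$ with $\omega'>0$ and $\omega(t)\le t/3$. It is *flat* if $\omega(t)/t^N\to0$ as $t\to0$, for every $N$. An example is $\omega(t)=\frac t3e^{-1/t}$.

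Put $\omega_1(t)=t$ and $\omega_{l+1}=\omega_l\circ\omega$. For $g(x)<0$, let

$$b_l(x)=l-1-\log\omega_l(S_l(x)),\qquad l=1,\dots,p,$$

and define $B_\omega(x)$ as the unique number satisfying

$$\sum_{l=1}^p\big(b_l(x)-B_\omega(x)\big)_+^3=1. \tag{6}$$

This is a smoothed maximum, with $\max_lb_l-1\le B_\omega<\max_l b_l$. Evaluating it requires sorting the slacks and solving one monotone scalar equation. For $p=1$ it is the logarithmic barrier, up to a constant.

**Lemma 3.4.** *The function $B_\omega$ is $C^1$, $B_\omega\ge-\log S_1-1$, and*

$$\nabla B_\omega(x)=\sum_{l:\ b_l(x)>B_\omega(x)}c_l(x)\sum_{j\in I_l(x)}\nabla g_j(x), \tag{7}$$

*where $c_l(x)>0$ and $I_l(x)$ is the set of indices of the $l$ smallest slacks. Each $l<p$ occurring in (7) satisfies $S_l(x)\le\omega(S_{l+1}(x))$.*

**Proof.** The lower bound is $B_\omega\ge b_1-1$. By the implicit function theorem, the solution of (6) is a $C^2$ function of $(b_1,\dots,b_p)$. Its $l$-th partial derivative is a positive multiple of $(b_l-B_\omega)_+^2$. In particular $B_\omega$ is continuous, and the terms with $b_l(x)<B_\omega(x)$ vanish from (6) near $x$.

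If $b_l(x)\ge B_\omega(x)$ and $l<p$, then $b_l(x)\ge b_{l+1}(x)-1$. This means that

$$S_l(x)\le\omega(S_{l+1}(x))\le S_{l+1}(x)/3.$$

So the $(l+1)$-th smallest slack is at least twice the $l$-th, and $I_l$ is constant near $x$. The same is trivially true of $I_p$. Hence the remaining functions $b_l$ are $C^1$ near $x$, and $\nabla b_l$ is a positive multiple of $\sum_{j\in I_l}\nabla g_j$. The chain rule gives (7). □

In particular, $\{r_kB_\omega\}$ is an internal penalty scheme. The next theorem allows the equality constraints to be satisfied only approximately, as in the quasi-feasible method of Chen and Goldfarb [8].

**Theorem 3.5.** *Suppose that (S) and (C) hold on $\bar\Omega\cap U$, with $U$ open. There is a gauge $\omega$, depending only on $h$, $g$ and $U$, with the following property. If $r_k\to0^+$, $g(x^k)<0$, $x^k\to x^*\in U$, $h(x^*)=0$, and*

$$\|h(x^k)\|\le\omega(S_1(x^k)),\qquad \nabla f(x^k)+r_k\nabla B_\omega(x^k)+\nabla h(x^k)\lambda^k\to0,$$

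*then $x^*\in\bar\Omega$ and $x^*$ is a KKT point of (1). If $h$ and $g$ are analytic, every flat gauge has this property.*

**Proof.** Choose closed balls $D_1,D_2,\ldots\subset U$ whose interiors cover $U$. Let $\delta_i$ be given by Lemma 2.1 for $D_i$ and $\Lambda=1$. We need a gauge such that, for each $i$, $\omega\le\delta_i$ near zero. For analytic data every flat gauge qualifies. In general, let $\varphi(t)$ be the minimum of $t/3$ and the numbers $\delta_i(t)$ with $i\le1/t$. This function is positive and nondecreasing, so we may take

$$\omega(t)=\frac t{1+t}\int\varphi(tu)\,\theta(u)\,du,$$

where $\theta$ is a smooth probability density supported in $[1/2,1]$.

Choose $D=D_i$ with $x^*$ in its interior. The assumptions on $h$ give (3) for $l=0$. If $g(x^*)<0$, then $r_k\nabla B_\omega(x^k)\to0$, and Theorem 2.2 applies with $L=\emptyset$ and $w=-\nabla f(x^*)$.

Otherwise $S_1(x^k)\to0$, so $B_\omega(x^k)\to+\infty$. Pass to a subsequence along which the set $L$ of levels occurring in (7) is constant. For $l\in L$ we have $b_l(x^k)\to+\infty$, hence $S_l(x^k)\to0$. The inequality in (3) follows from Lemma 3.4 if $l<p$, and from $S_{p+1}=1$ if $l=p$. Theorem 2.2, with $t_l^k=r_kc_l(x^k)$, gives $x^*\in\bar\Omega$ and $-\nabla f(x^*)\in K(x^*)$. □

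Proposition 3.3 and Theorem 3.5 together prove our main result.

**Theorem 3.6.** *Let $h$ and $g$ be $C^1$, assume (H), and let $U$ be open. The following are equivalent:*

(1) *some internal penalty scheme is reliable on $U$;*

(2) *(S) and (C) hold at every point of $\bar\Omega\cap U$;*

(3) *there is a gauge $\omega$ such that $\{r_kB_\omega\}$ is reliable on $U$ for all $r_k\to0^+$.*

*If $h$ and $g$ are analytic, any flat gauge can be used in (3). In that case $B_\omega$ is reliable on every open set on which some internal penalty scheme is reliable.*

We close this section with two examples. The first shows that the classical barriers do not have this optimality. Consider in $\mathbb R^3$ the constraints

$$-x_2\le0,\qquad -x_3\le0,\qquad x_3-x_1^2-x_2^4\le0.$$

At feasible points other than the origin, the active gradients are linearly independent. At the origin $K(0)=\{v\mid v_1=0,\ v_2\le0\}$, and every vanishing combination has $\mu_1=0$, so (S) holds. Condition (C) also holds there: the last two constraints are simultaneously active only at the origin, so elsewhere the multipliers of a bounded sequence $v^k$ stay bounded. Hence $B_\omega$ is reliable on $\mathbb R^3$ for every flat gauge.

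Now let $B=\sum_j\phi(-g_j)$, where $\phi$ is any nonincreasing $C^1$ function with $\phi(0^+)=+\infty$. At the point $(t^2,t,t^4)$,

$$\nabla B=\big(2t^2\phi'(t^4),\ \phi'(t)+4t^3\phi'(t^4),\ 0\big).$$

The ratio $t^2|\phi'(t^4)|/(1+|\phi'(t)|)$ is unbounded as $t\to0$. Otherwise $4t^3|\phi'(t^4)|\le\frac12(1+|\phi'(t)|)$ for small $t$. Integration would then give $\phi(t)\le\phi(t^4)\le\frac12\phi(t)+\text{const}$, and $\phi$ would be bounded near zero. So there are $t_k\to0$ and $r_k\to0^+$ along which $r_k\nabla B\to(-1,0,0)$. For $f(x)=x_1$, the origin is a limit point and is not a KKT point.

For the logarithmic barrier and $f(x)=x_1+x_2$, a whole central path fails. Eliminate $x_3=(x_1^2+x_2^4)/2$ and write $(x_1,x_2)=r(u,v)$. The subproblem becomes the minimization of $u+v-\log v-2\log(u^2+r^2v^4)$. For small $r$ this function has a nondegenerate local minimizer near $(4,1)$, so the path tends to the origin, which again is not a KKT point.

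The second example shows that Theorem 3.6 reaches beyond the theory of external penalty methods. Consider in $\mathbb R^2$

$$-x_1\le0,\qquad x_2-2x_1^2\le0,\qquad -x_2-2x_1^2\le0,\qquad x_1^4-x_2^2\le0.$$

Here $K(0)=\{v\mid v_1\le0\}$, and (S) holds at the origin. At every other boundary point exactly one constraint is active, and its gradient is nonzero and becomes vertical as the point approaches the origin. Thus (S) and (C) hold everywhere on $\bar\Omega$.

However, for $f(x)=-x_1$, the point $(t,0)$ with $t>0$ is stationary for $f+\frac\rho2\|g_+\|^2$ when $\rho=1/(4t^7)$. These points tend to the origin, which is not a KKT point. Therefore every condition that guarantees KKT limits for the quadratic penalty method fails here. This includes CPLD, quasi-normality, cone-continuity and the local error bound.

## 4 Entropy penalty and bounded multipliers

The first example rules out barriers built from one nonincreasing kernel that tends to infinity. A bounded kernel with infinite slope escapes this argument. Writing $s_j=-g_j(x)$, consider the entropy

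$$H(x)=\sum_{j=1}^p(s_j\log s_j-s_j),$$

a familiar regularization in convex programming. It is continuous on $F$, and on $\Omega$ we have $r\nabla H=\sum_j\mu_j\nabla g_j$ with $\mu_j=r\log(1/s_j)$. Polynomially comparable small slacks therefore receive comparable multipliers, which is what Theorem 2.2 needs.

**Proposition 4.1.** *Let $h$ and $g$ be analytic, and suppose that (S) and (C) hold on $\bar\Omega\cap U$, with $U$ open.*

(1) *For $r>0$, every local minimizer of $f+rH$ on $\bar\Omega$ that lies in $U$ belongs to $\Omega$.*

(2) *If $r_k\to0^+$, $x^k\in\Omega$, $x^k\to x^*\in U$ and (4) holds with $P_k=r_kH$, then $x^*$ is a KKT point of (1).*

**Proof.** Let $z\in\partial\Omega\cap U$. Apply Lemma 3.2(2) to the reliable scheme of Theorem 3.6. We obtain $y^k\in\Omega$, with $\tau_k=\|y^k-z\|\to0$, and a unit vector $d=\lim(y^k-z)/\tau_k$ such that

$$-d\in K(z),\qquad\nabla h(z)^Td=0,\qquad\nabla g_j(z)^Td\le0\quad(j\in A(z)). \tag{8}$$

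Since $d\ne0$, at least one of these inequalities is strict. From $z$ to $y^k$, the corresponding term of $H$ decreases by at least $c\,\tau_k\log(1/\tau_k)$ for some $c>0$. The other active terms do not increase, while $f$ and the inactive terms change by $O(\tau_k)$. So $z$ is not a local minimizer, which proves item (1).

For item (2), pass to a subsequence and renumber the constraints so that $s_1^k\le\dots\le s_p^k$ and $A(x^*)=\{1,\dots,q\}$. The multipliers with $j>q$ tend to zero and can be dropped. If $q=0$ we use Theorem 2.2 with $L=\emptyset$. Otherwise $\mu_1^k\ge\dots\ge\mu_q^k>0$ for large $k$, and we may assume that each ratio $\mu_l^k/\mu_{l+1}^k$, $l<q$, is bounded or tends to infinity. Let $L$ consist of $q$ and the indices $l$ of the second kind.

For $l\in L$, put $t_l^k=\mu_l^k/2$. For $j\le l$ put $\xi_{lj}^k=1$, except when $l$ is the least element of $L$ with $l\ge j$. In that case put

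$$\xi_{lj}^k=\frac1{t_l^k}\Big(\mu_j^k-\sum_{l'\in L,\ l'>l}t_{l'}^k\Big)=\frac{2\mu_j^k}{\mu_l^k}-o(1).$$

All these numbers eventually lie in a fixed interval $[1,\Lambda]$, and

$$\sum_{j\le q}\mu_j^k\nabla g_j(x^k)=\sum_{l\in L}t_l^k\sum_{j\le l}\xi_{lj}^k\nabla g_j(x^k).$$

Take $N$ from Lemma 2.1, for this $\Lambda$ and a closed ball $D\subset U$ centered at $x^*$. For $l\in L$ with $l<q$ we have $\log s_l^k/\log s_{l+1}^k\to\infty$, so $S_l(x^k)\le S_{l+1}(x^k)^N$ for large $k$. The same inequality holds for $l=q$, since $S_{q+1}(x^k)$ stays away from zero, and for $l=0$, since $h(x^k)=0$. Theorem 2.2 now applies with $\omega(t)=t^N$. □

We say that the *error bound* holds on an open set $U$ if, for some $\kappa>0$,

$$\operatorname{dist}(x,F)\le\kappa\big(\|h(x)\|_1+\|g(x)_+\|_1\big)\qquad\text{for all }x\in U.$$

For constraints with locally Lipschitz gradients, quasi-normality at a point implies the error bound near it [16]. The first item below is standard, and we include its short proof.

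**Proposition 4.2.** *Suppose that the error bound holds on $U$.*

(1) *Condition (C) holds on $\bar\Omega\cap U$. Hence a scheme reliable on $U$ exists if and only if (S) holds on $\bar\Omega\cap U$.*

(2) *Suppose in addition that (S) holds on $\bar\Omega\cap U$ and that $h$ and $g$ are analytic. Then the multipliers of the inequality constraints are bounded along the sequences of Theorem 3.5, for any flat gauge, and along those of Proposition 4.1(2).*

**Proof.** Let $z\in F\cap U$, $v\in K(z)$ and $u\in\mathbb R^n$. Apply (5) to a feasible point nearest to $z+\tau u$, and let $\tau\to0^+$. The error bound gives

$$v^Tu\le\kappa\|v\|\Big(\|\nabla h(z)^Tu\|_1+\sum_{j\in A(z)}(\nabla g_j(z)^Tu)_+\Big).$$

The right-hand side is the support function of the set of combinations with $|\lambda_i|\le\kappa\|v\|$ and $0\le\mu_j\le\kappa\|v\|$. So $v$ has such a representation, and (C) follows by taking limits. The rest of item (1) is Theorem 3.6.

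For item (2), fix $\Lambda$ and a closed ball $D\subset U$ centered at $x^*$, and let $M$ bound the norms of the elements of all $W_l(x)$, $x\in X$. Take $z\in\partial\Omega\cap D$, $l=|A(z)|$, $a\in W_l(z)$, and $d$ as in (8). Representing $-d$ with $\mu_j\le\kappa$, we get

$$1=-\sum_{j\in A(z)}\mu_j\nabla g_j(z)^Td\le-\kappa\,a^Td.$$

For $w\in K(z)$ and $t\ge0$ it follows that $\|w+ta\|\ge-d^T(w+ta)\ge t/\kappa$. Therefore

$$\|w\|+t\le C\|w+ta\|,\qquad C=1+\kappa(1+M).$$

This inequality holds at the limit $(w,t,a)$ in the proof of Lemma 2.1(2). The same proof thus allows us to add $\|w\|+t\le2C\|w+ta\|$ to the conclusion of that item. The resulting function $\delta$ is still nondecreasing and definable.

Using the added inequality at each step of the induction in Theorem 2.2, we obtain $t_l^k\le(2C)^p\|w^k\|$ for large $k$. The sequence $w^k$ converges, and the multipliers of the inequalities are at most $\Lambda\sum_lt_l^k+o(1)$ in absolute value. So every subsequence of multipliers has a bounded subsequence, which proves item (2). □

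For instance, the bilinear system $x_1\ge0$, $x_2\ge0$, $0\le x_3\le x_1x_2$ satisfies (S) and the error bound near the origin, but not MFCQ. For $f(x)=x_1+x_2$, the logarithmic central path is $(3r,3r,9r^2/2)$, and two of its multipliers equal $2/(9r)$. By Proposition 4.2, the multipliers of the two methods above remain bounded.

## 5 Semidefinite constraints

Let now $g$ be a $C^1$ map into the symmetric $p\times p$ matrices, and replace $g(x)\le0$ in (1) by $g(x)\preceq0$. Convergence results for this problem usually assume Robinson's condition or a condition of constant rank type; see [1] and the references there.

Put $\Omega=\{x\mid h(x)=0,\ g(x)\prec0\}$ and

$$K(z)=\{\nabla h(z)\lambda+g'(z)^*Y\mid \lambda\in\mathbb R^m,\ Y\succeq0,\ Yg(z)=0\}.$$

Condition (C) is unchanged. Condition (S) now says that, if $g(z)$ is singular, there are no $\lambda$ and $Y\succeq0$ with $\operatorname{range}Y=\ker g(z)$ and $\nabla h(z)\lambda+g'(z)^*Y=0$. We define $S_l$ and $B_\omega$ as before, taking as slacks the eigenvalues of $-g(x)$.

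**Theorem 5.1.** *With these definitions, and under (H), Proposition 3.3 and Theorems 3.5 and 3.6 hold for semidefinite constraints.*

**Proof.** Let $W_l(x)$ be the set of vectors $g'(x)^*\Pi$, where $\Pi$ is an orthogonal projector of rank $l$ with $-\langle\Pi,g(x)\rangle=S_l(x)$. This corresponds to $\Lambda=1$, the only value used in Section 3. The form of the inequalities entered the proofs at the following four places.

First, in Lemma 2.1(2) we take a convergent subsequence of the projectors. Its limit $\Pi$ has rank $l=\dim\ker g(z)$ and satisfies $\langle\Pi,g(z)\rangle=0$, so it is the projector onto $\ker g(z)$. For $t>0$, the vector $w+ta$ then has a matrix multiplier $Y+t\Pi$ whose range is $\ker g(z)$, and it is nonzero by (S). Definability is preserved because eigenvalues are semialgebraic functions of the matrix.

Second, estimate (5) follows from $\langle Y,g(x)\rangle\le0=\langle Y,g(z)\rangle$ for feasible $x$.

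Third, suppose that (S) fails with a multiplier $Y_0$. For every $Y\succeq0$ with $Yg(z)=0$, we have $tY_0-Y\succeq0$ for large $t$. Hence $K(z)$ is a subspace, as required in Proposition 3.3.

Fourth, where the $l$-th and $(l+1)$-th smallest eigenvalues differ, the sum of the $l$ smallest is a smooth function of the matrix, and its gradient is the corresponding spectral projector [17]. For $l=p$ this sum is the trace. Thus Lemma 3.4 holds with $g'(x)^*\Pi$ in place of $\sum_{j\in I_l}\nabla g_j(x)$.

The remaining arguments are unchanged. □
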